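# A short proof of the critical noise scaling in a mean field model of feature learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature learning (FL) lets a finite network adapt to a target that depends on only $k$ of its $d$ inputs. Göring, Mingard, Nam and Louis (2025) describe this with a mean-field (MF) theory. Their main theorem states that automatic relevance determination (ARD) removes $d$ from the critical noise for sparse parity, and their proof runs through a contraction analysis of the $d-k$ irrelevant weights. We show that this analysis is unnecessary. One inequality for a ReLU neuron reduces the critical noise to a quadratic equation in which the irrelevant weights do not appear. Both scalings follow, with explicit constants, in under a page. A separate argument shows that the symmetry breaking assumed in the theorem persists at all later iterations.

## 1 Introduction

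Sparse parity is a standard test of whether a network can find a few relevant inputs among many. Göring et al. (2025) study it through the posterior of a two-layer network, comparing a plain MF theory with an MF-ARD theory in which each input coordinate has its own adaptive prior precision. Their Theorem 4.1 says that the squared noise at the onset of FL scales as $\sqrt{1/(dk)}$ in the first theory and as $\sqrt{1/k}$ in the second. We give a short, self-contained proof of that theorem.

### 1.1 Related work

Two lines of work are relevant. *(1) Posterior theories* treat FL as a transition in a single-neuron action (Rubin et al., 2024). Göring et al. (2025) combine this view with ARD priors (MacKay, 1996; Tipping, 2001). The model, the onset criterion, the threshold formula and the claim that equal weights on the support are optimal are all theirs. Two follow-ups develop the same model (Göring et al., 2026a,b). Only their abstracts were available to us, and we know of no other proof of the theorem. *(2) Single-neuron estimates* quantify the correlation of one unit with a parity. The equal-weights ReLU neuron is analysed by Abbe et al. (2024) and Shoshani and Shamir (2025), and Morwani et al. (2023) show that equal magnitudes are optimal for the activation $z^k$. Our estimate adapts the method of Haagerup (1981) for the Khintchine inequality: write $|z|$ as a cosine integral, then separate the coordinates by the AM–GM inequality.

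Our **contributions** are:

- **A short proof:** Two lemmas give Theorem 4.1, with no smoothness bounds, tail estimates or contraction argument (Appendix A).
- **An exact threshold:** The onset is determined over all directions in weight space, and it agrees with the original formula.
- **Persistence:** The original proof asserts that the symmetry breaking survives later iterations. We prove this as a supplement (Proposition 4.2). The proof of Theorem 4.1 does not use it.

## 2 Theory: One action for both models (MF → MF-ARD)

We work in the setting of the original proof. The network is $f(x)=N^{-\gamma}\sum_{i=1}^N a_i\phi(w_i^\top x)$ with $\phi=\mathrm{ReLU}$. Inputs are uniform on $\{\pm1\}^d$, and the target is $\chi_S(x)=\prod_{j\in S}x_j$ with $|S|=k<d$. The dataset is infinite, and only the overlap $m=m_S$ with the target is retained. Put

$$
J(w)=\mathbb E_x[\phi(w^\top x)\chi_S(x)],\qquad \Sigma(w)=\mathbb E_x[\phi(w^\top x)^2]=\tfrac12\|w\|^2,
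$$

where the last equality follows from the symmetry $x\mapsto -x$. We write $w_S$ for the part of $w$ on $S$, and $\mathbf 1_S$ for the indicator vector of $S$.

### 2.1 MF theory: Integrating out the amplitude

At noise $\kappa$ and prior precisions $\rho_j>0$, one neuron has action

$$
\frac{a^2}{2\sigma_a^2}+\frac12\sum_j\rho_jw_j^2+\frac{a^2\Sigma(w)}{2\kappa^2N^{2\gamma}}-\frac{a(1-m)J(w)}{\kappa^2N^\gamma},
$$

and self-consistency requires $m=N^{1-\gamma}\langle aJ\rangle$. Completing the square in $a$ gives the following.

> **Single-neuron theory (fixed point equations).** With $b=N^{2\gamma}/\sigma_a^2$, the weights have density $p\propto e^{-U}$, where
> $$U(w)=\frac12\sum_j\rho_jw_j^2+\frac12\ln\Big(1+\frac{\Sigma}{b\kappa^2}\Big)-\frac{(1-m)^2J^2}{2\kappa^2(b\kappa^2+\Sigma)},\tag{1}$$
> $$m=(1-m)\,N\Big\langle\frac{J^2}{b\kappa^2+\Sigma}\Big\rangle_p.\tag{2}$$
> **Interpretation.** The prior and the self-energy hold $w$ at the origin, and the target coupling pulls it away.

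Plain MF fixes $\rho_j=d/\sigma_w^2$.

### 2.2 MF-ARD theory: Updating the precisions

MF-ARD starts from $1/\rho_j^0=v_j^0=\sigma_w^2/d$. At step $t$ it takes a solution $m^t$ of (2) at $\rho^t$, which exists by the intermediate value theorem, and sets

$$
v_j^{t+1}=\langle w_j^2\rangle_{\rho^t,m^t},\qquad \frac1{\rho_j^{t+1}}=\frac{1-\theta}{d}+\theta\,v_j^{t+1},\qquad \theta=\frac{N}{N+2\alpha_0}\in(0,1).\tag{3}
$$

This is the original update $\rho_j=(\alpha_0+\frac N2)/(\frac{\alpha_0}d+\frac N2v_j)$, written for the prior variances.

### 2.3 Critical noise: Instability of the origin

As in Göring et al. (2025, Appendix D.6), FL sets in when $w=0$ becomes unstable at $m=0$, with the precisions held fixed. Both $J^2$ and $\Sigma$ are homogeneous of degree two, so at $m=0$ and as $r\downarrow0$,

$$
U(rw)=\frac{r^2}{2}H(w)+O(r^4),\qquad H(w)=\sum_j\rho_jw_j^2+\frac{\Sigma(w)}{b\kappa^2}-\frac{J(w)^2}{b\kappa^4}.\tag{4}
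$$

The *critical noise* $\kappa_c(\rho)$ is the supremum of those $\kappa$ for which $H(w)<0$ for some $w$. The original proof tests only $w=\mathbf 1_S$. Lemma A.2 shows that this gives the same value in both models.

## 3 Problem: The irrelevant weights are hard to track

Most of the original proof concerns the coordinates $j\notin S$. It bounds the second derivatives of the action, estimates conditional second moments by separating a core from a tail, and builds an invariant region for (3). The outcome is $v_j=O(1/d)$ off the support. This is then combined with the assumed variance gap to bound $v_j$ from below on the support.

Three observations remove this work.

1. Off-support weights cannot improve on the best correlation $J$ available on the support, and they add to both penalties in $H$. Their precisions therefore drop out of $\kappa_c$.
2. Second moments are non-negative, so the gap alone bounds $v_j$ from below on $S$.
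3. The self-energy caps $\kappa_c$ whatever the precisions are, so no upper bound on $v_j$ is needed.

## 4 A minimal proof of the critical noise scaling

### 4.1 How the ambient dimension drops out

Define

$$
D_k=J(\mathbf 1_S),\qquad \Lambda_k=\frac{|D_k|\,\sigma_a}{N^\gamma},\qquad R_k=\frac{2D_k^2}{k}.
$$

None of these depends on $d$. Asymptotic notation refers to $d\to\infty$ with $k,N,\gamma,\sigma_a,\sigma_w,\alpha_0$ fixed. We write $\varepsilon$ for the constant $c\,\varepsilon_0$ of the original statement.

**Theorem 4.1** (Göring et al., 2025). *Let $k$ be even or $k=1$. Suppose that for some $t_0=O(1)$ and some $\varepsilon>0$ independent of $d$,*

$$
\min_{j\in S}v_j^{t_0}-\max_{j\notin S}v_j^{t_0}\ge\varepsilon.\tag{5}
$$

*Then*

$$
\kappa_c^2=\begin{cases}\Theta\big(\sqrt{1/(dk)}\big)&\text{(plain MF)},\\[2pt] \Theta\big(\sqrt{1/k}\big)&\text{(MF-ARD)}.\end{cases}
$$

*More precisely, plain MF has $\kappa_c^2=(1+o(1))\,\Lambda_k\sigma_w/\sqrt{dk}$, with no need for (5). For MF-ARD and every $d$,*

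$$
\frac12\min\Big\{R_k,\ \Lambda_k\sqrt{\frac{\theta\varepsilon}{k}}\Big\}\le\kappa_c^2\le R_k.\tag{6}
$$

*This holds at $\rho^{t_0}$, and at any other iterate or fixed point with a gap of at least $\varepsilon$.*

*Proof.* See Appendix A. ∎

We have made explicit two conventions without which the original statement is false.

- **The parity of $k$.** For odd $k\ge3$, the coupling $J$ vanishes identically and neither model has a transition (Lemma A.1). The original proof implicitly needs $\Lambda_k\neq0$, which holds exactly for the values of $k$ above.
- **The constants depend on $k$.** The original proof absorbs $\Lambda_k$ into $\Theta$. Some such dependence is unavoidable, because $\Lambda_k\to0$ as $k\to\infty$ and $\kappa_c^2\le R_k\le1/(2k)$. The two upper bounds do hold uniformly in $k$, and (7) below gives the exact dependence.

### 4.2 Why the symmetry breaking persists

Condition (5) is a hypothesis, as it is in the appendix of Göring et al. (2025). The next result says when it can hold and extends (6) to the rest of the iteration. Here $\kappa$ is the noise at which (3) is run, and it may depend on $d$.

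**Proposition 4.2.** *Let $k$ be even or $k=1$. There are constants $\varepsilon_1,c_1>0$, independent of $d$ and $\kappa$, such that for all large $d$:*

1. *If (5) holds with $t_0=O(1)$, then the gap is at least $\varepsilon_1/2$ at every $t>t_0$. Hence (6), with $\varepsilon_1/2$ in place of $\varepsilon$, holds at all later iterates and at their limit points.*
2. *Condition (5) with $t_0=O(1)$ forces $\kappa^2=O(1/\ln d)$. It holds with $t_0=1$ and $\varepsilon=\varepsilon_1/2$ whenever $\kappa^2\le c_1/d$.*

*Proof.* See Appendix B. ∎

## 5 Conclusion

The critical noise sees the prior only through its precisions on the support. In plain MF these are proportional to $d$. In MF-ARD a variance gap bounds them by a constant. One quadratic equation turns these two facts into the two scalings.

The limitations are those of the original theorem. The dataset is infinite, a single mode is retained, and $\kappa_c$ is a threshold of the single-neuron action. We make no claim about how closely it tracks the transition of a trained network.

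## References

- E. Abbe, E. Cornacchia, J. Hązła and D. Kougang-Yombi. Learning high-degree parities: the crucial role of the initialization. arXiv:2412.04910, 2024.
- N. Göring, C. Mingard, Y. Nam and A. Louis. A simple mean field model of feature learning. arXiv:2510.15174, 2025.
- N. Göring, Y. Nam, C. Mingard, J. Reid and A. Louis. How feature learning breaks the curse of dimensionality in isotropic data: a mean field approach. icml.cc/virtual/2026/79419, 2026a.
- N. Göring, C. Mingard, Y. Nam, J. Reid and A. Louis. Weight anisotropy in mean-field theory: learning on isotropic data. icml.cc/virtual/2026/72429, 2026b.
- U. Haagerup. The best constants in the Khintchine inequality. *Studia Mathematica* 70:231–283, 1981.
- D. J. C. MacKay. Bayesian non-linear modeling for the prediction competition. In *Maximum Entropy and Bayesian Methods*, 221–234. Springer, 1996.
- D. Morwani, B. L. Edelman, C.-A. Oncescu, R. Zhao and S. Kakade. Feature emergence via margin maximization: case studies in algebraic tasks. arXiv:2311.07568, 2023.
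- N. Rubin, I. Seroussi and Z. Ringel. Grokking as a first order phase transition in two layer networks. *ICLR*, 2024.
- I. Shoshani and O. Shamir. Hardness of learning fixed parities with neural networks. arXiv:2501.00817, 2025.
- M. E. Tipping. Sparse Bayesian learning and the relevance vector machine. *JMLR* 1:211–244, 2001.

## A Proofs

### A.1 The best neuron

**Lemma A.1.** *If $k$ is even or $k=1$, then $0<|D_k|\le\frac12$ and*

$$
J(w)^2\le\frac{D_k^2}{k}\|w_S\|^2\qquad\text{for all }w\in\mathbb R^d,
$$

*with equality at $w=\mathbf 1_S$. If $k\ge3$ is odd, then $J\equiv0$.*

*Proof.* Write $\phi(z)=\frac12(z+|z|)$. For odd $k$ the even function $|w^\top x|$ is orthogonal to $\chi_S$. Hence $J=w_j/2$ if $S=\{j\}$, and $J=0$ if $k\geq3$.

For even $k$ only the term $|z|$ contributes. Insert $|z|=\frac2\pi\int_0^\infty(1-\cos uz)\,u^{-2}du$, and use $\mathbb E\chi_S=0$, $\mathbb E[x_je^{iuw_jx_j}]=i\sin(uw_j)$ and $\mathbb E[e^{iuw_jx_j}]=\cos(uw_j)$. By independence,

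$$
J(w)=\frac{(-1)^{k/2+1}}{\pi}\int_0^\infty\prod_{j\in S}\sin(uw_j)\prod_{j\notin S}\cos(uw_j)\,\frac{du}{u^2}.
$$

In particular $|D_k|=\frac1\pi\int_0^\infty u^{-2}\sin^ku\,du$. This is positive, equals $\frac12$ at $k=2$, and decreases to $0$ as $k$ grows. Bound the cosines by $1$, apply AM–GM to the sines, and rescale $u$ in each term:

$$
|J(w)|\le\frac1k\sum_{j\in S}\frac1\pi\int_0^\infty\frac{\sin^k(uw_j)}{u^2}\,du=\frac{|D_k|}{k}\sum_{j\in S}|w_j|\le\frac{|D_k|}{\sqrt k}\|w_S\|.\qquad∎
$$

### A.2 The exact threshold

**Lemma A.2.** *Let $k$ be even or $k=1$. Let $\rho_j=\lambda$ on $S$, with arbitrary positive precisions elsewhere. Then $\kappa_c$ is the positive solution of*

$$
\frac{k\lambda}{\Lambda_k^2}\,\kappa_c^4+\frac{\kappa_c^2}{R_k}=1.\tag{7}
$$

*Consequently,*

$$
\tfrac12\mu\le\kappa_c^2\le\mu,\qquad \mu=\min\big\{R_k,\ \Lambda_k/\sqrt{k\lambda}\big\}.\tag{8}
$$

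*Proof.* Discard the off-support parts of the first two terms in (4) and apply Lemma A.1 to the third:

$$
H(w)\ge\Big(\lambda+\frac1{2b\kappa^2}-\frac{D_k^2}{kb\kappa^4}\Big)\|w_S\|^2,
$$

with equality at $w=\mathbf 1_S$. So $H$ takes a negative value exactly when the bracket is negative. Multiplying the bracket by $kb\kappa^4/D_k^2$ gives (7). Both terms in (7) are at most $1$ and one of them is at least $\frac12$, which gives (8). ∎

### A.3 Proof of Theorem 4.1

*Plain MF.* Take $\lambda=d/\sigma_w^2$. By (8), $\kappa_c\to0$ as $d\to\infty$, so the first term in (7) tends to $1$. Thus $\kappa_c^2=(1+o(1))\Lambda_k\sigma_w/\sqrt{dk}$.

*MF-ARD.* Second moments are non-negative, so (5) gives $v_j\ge\varepsilon$ on $S$. By (3), $\rho_j\le1/(\theta\varepsilon)$ on $S$. Raising a precision increases $H$ and so cannot raise $\kappa_c$. The lower bound in (6) therefore follows from (8) with $\lambda=1/(\theta\varepsilon)$, and the upper bound from (8) with $\lambda=\min_{j\in S}\rho_j$. Both bounds are positive and independent of $d$. ∎

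**Remark A.3.** Solving (7) with $C=k\lambda$ and $C_k=k/2$ recovers the formula of Göring et al. (2025),

$$
\kappa_c^2=\frac{\sqrt{C_k^2+4bCD_k^2}-C_k}{2bC}.
$$

The threshold is also global. For $m\in[0,1]$, the inequality $\ln(1+u)\ge u/(1+u)$ gives $2U\ge\frac{b\kappa^2}{b\kappa^2+\Sigma}H$, strictly for $w\neq0$. So for $\kappa\ge\kappa_c$ the origin is the unique minimiser of $U$. For $\kappa<\kappa_c$ and $m=0$, every minimiser has $U<0$ and hence $J\ne0$. When (2) is evaluated at a minimiser, as in the original saddle-point treatment, $m=0$ is therefore a solution exactly when $\kappa\ge\kappa_c$.

## B Persistence of the symmetry breaking

We prove Proposition 4.2 by integration by parts and Laplace's method. By permutation symmetry, $\rho^t$ and $v^t$ are constant on $S$ and on its complement. We label the two values "on" and "off". Put

$$
s=b\kappa^2,\qquad Q=\frac{J^2}{s+\Sigma},\qquad \beta=\frac{(1-m)^2}{2\kappa^2},\qquad h=(s+\Sigma)^{-1/2}e^{\beta Q}.
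$$

Then $p$ is proportional to $h\,dG$, where $G$ is the centred Gaussian measure with precisions $\rho$. Write $w=re$ with $\|e\|=1$. Lemma A.1 and equation (2), which reads $1-m=1/(1+N\langle Q\rangle)$, give

$$
0\le Q\le R_k\|e_S\|^2\le1,\qquad \frac{1}{2(1+N)^2\kappa^2}\le\beta\le\frac1{2\kappa^2}.\tag{9}
$$

Set $M=\max\{\sigma_w^{-2},(1-\theta)^{-1}\}$ and $L=\max\{2,\sigma_w^2\}$. By (3), $\rho_j^t\le Md$ for all $j$ and $t$.

**Step 1: The off-support variances stay small.** Condition on $e$ and let $\ell=\sum_j\rho_je_j^2\le Md$. The radius has density proportional to $r^{d-1}e^{-\ell r^2/2}h$. Since $2\beta s\le b$,

$$
\psi:=r\,\partial_r\ln h=\frac{2\beta sQ-\Sigma}{s+\Sigma}\in\Big[-1,\ \frac{2b}{r^2}\Big].
$$

For $d\ge4$ and $n\in\{-2,0\}$, integration by parts gives $\ell\,\mathbb E[r^{n+2}\mid e]=\mathbb E[r^n(d+n+\psi)\mid e]$. Taking first $n=-2$ and then $n=0$,

$$
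\mathbb E[r^{-2}\mid e]\le\frac{\ell}{d-3}\le4M,\qquad d-1\le\ell\,\mathbb E[r^2\mid e]\le d+8bM.\tag{10}
$$

The first bound also holds under $G$, where $\psi=0$.

Averaging over $e$ gives $(d-k)\rho_{\rm off}^tv_{\rm off}^{t+1}\le d+8bM$. For large $d$, (3) then yields

$$
\frac1{\rho_{\rm off}^{t+1}}\le\frac{1-\theta}d+\frac{1+\theta}{2}\cdot\frac1{\rho_{\rm off}^t}.
$$

By induction $1/\rho_{\rm off}^t\le L/d$, and so $v_{\rm off}^t\le2L/d$, for all $t$ and $\kappa$.

**Step 2: A gap forces small noise.** At $\beta=0$, integration by parts in $w_j$ gives $\rho_j\langle w_j^2\rangle=1-\langle w_j^2/(2s+2\Sigma)\rangle\le1$. Since $1\le e^{\beta Q}\le e^{1/(2\kappa^2)}$, it follows that $v_j^{t+1}\le e^{1/(2\kappa^2)}/\rho_j^t$. By induction in (3), both $v_j^t$ and $1/\rho_j^t$ are at most $Le^{t/(2\kappa^2)}/d$. For $d>L/\varepsilon$, condition (5) therefore implies

$$
\kappa^2\le\frac{t_0}{2\ln(\varepsilon d/L)}.
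$$

**Step 3: Small noise produces a gap.** We claim that, for a small enough constant $c_2\le1/b$,

$$
\kappa^2\max\{1,\rho_{\rm on}^t\}\le c_2\quad\Longrightarrow\quad v_{\rm on}^{t+1}\ge\varepsilon_1:=\frac1{16kM}.\tag{11}
$$

With $\beta$ and $\rho_{\rm off}$ fixed, the derivative of $\langle\|w_S\|^2\rangle$ in $\rho_{\rm on}$ is $-\frac12\operatorname{Var}\|w_S\|^2\le0$. We may therefore assume $\rho_{\rm on}\ge1$. Note also that $s\le1$. Consider

$$
E=\big\{\|w_S-\tau\mathbf 1_S\|\le1,\ \ \|w_{S^c}\|^2\le2L\big\}.
$$

The function $J$ is 1-Lipschitz, because $\mathbb E_x|u^\top x|\le\|u\|$. So on $E$ we have $J=\tau D_k+O(1)$ and $s+\Sigma=k\tau^2/2+O(\tau)$ as $\tau\to\infty$, uniformly in $d$. Fix a constant $\tau$ for which $Q\ge R_k/2$ on $E$.

By Step 1 and Markov's inequality, the second condition in $E$ has $G$-probability at least $\frac12$. On the ball given by the first condition, the density of $w_S$ is at least $(2\pi)^{-k/2}e^{-\rho_{\rm on}(\tau\sqrt k+1)^2/2}$. Also $s+\Sigma$ is bounded by a constant on $E$. Hence, for a constant $K$,

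$$
\int_Eh\,dG\ge e^{\beta R_k/2-K\rho_{\rm on}},\qquad \int_{Q<R_k/4}h\,dG\le e^{\beta R_k/4}\int\frac{\sqrt2}{r}\,dG\le\sqrt{8M}\,e^{\beta R_k/4},
$$

where the last step uses (10) and Cauchy–Schwarz. By (9), $\beta\ge\rho_{\rm on}/(2(1+N)^2c_2)$. For small $c_2$, the second integral is thus at most half the first, so $p(Q\ge R_k/4)\ge\frac12$.

By (9) again, $\langle\|e_S\|^2\rangle\ge\frac18$. By (10), $\mathbb E[r^2\mid e]\ge1/(2M)$. Therefore $k\,v_{\rm on}^{t+1}=\langle r^2\|e_S\|^2\rangle\ge1/(16M)$, which proves (11).

**Step 4: Induction.** Assume (5) and put $\delta=\min\{\varepsilon,\varepsilon_1\}$. If $t\ge t_0$ and $v_{\rm on}^t\ge\delta$, then $\rho_{\rm on}^t\le1/(\theta\delta)$. By Step 2, the premise of (11) then holds once $d$ exceeds a bound that does not depend on $t$. So $v_{\rm on}^{t+1}\ge\varepsilon_1\ge\delta$. Starting at $t_0$, we obtain $v_{\rm on}^t\ge\varepsilon_1$ for all $t>t_0$. Step 1 makes the gap at least $\varepsilon_1/2$ for large $d$, which proves part 1.

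The first claim of part 2 is Step 2. For the second, take $c_1=c_2/M$ and apply (11) at $t=0$, together with Step 1. ∎
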